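# On how large a set can a fundamental frequency estimator be super efficient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modified Newton–Raphson algorithm has been reported to estimate the fundamental frequency of a signal with $p$ harmonics with one fourth of the least squares variance. In Gaussian white noise no estimator can do this at every point of the $(2p+1)$-dimensional parameter space. We determine on how large a set it can be done. For stationary Gaussian errors, consider the set where an estimator is asymptotically normal with at most $\kappa$ times the efficient variance. Its largest possible Hausdorff dimension is $2p$ if $\kappa<1/4$ and $2p+2/3$ if $1/4\le\kappa<1$. Thus one fourth is a critical value. At this value the answer is unchanged if asymptotic normality is replaced by a bound on the mean squared error.

*Keywords:* Fundamental frequency model; Super efficient estimator; Hausdorff dimension; Limit experiment.

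## 1. Introduction

This paper concerns super efficient estimation of $\lambda$ in the model

$$
y(t)=\sum_{j=1}^p[A_j\cos(j\lambda t)+B_j\sin(j\lambda t)]+e(t),\qquad t=1,\dots,n, \tag{1}
$$

with $p$ known. Put $z_j=A_j-iB_j=\rho_je^{i\phi_j}$, so that the $j$th harmonic is $\rho_j\cos(j\lambda t+\phi_j)$. The parameter $\xi=(\lambda,z)$ ranges over the open set

$$
\Xi=(0,\pi/p)\times(\mathbb C\setminus\{0\})^p\subset\mathbb R^{2p+1}.
$$

The errors satisfy the following assumption throughout.

**Assumption 1.** We have $e(t)=\sum_{k\ge0}a(k)\epsilon(t-k)$, where the $\epsilon(t)$ are i.i.d. $\mathcal N(0,\sigma^2)$, $\sum_k|a(k)|<\infty$, and
$$f(\omega)=\sigma^2\Big|\sum_{k\ge0}a(k)e^{-ik\omega}\Big|^2>0\quad\text{for all }\omega.$$

The law of the errors is treated as known. An *estimator* is any sequence $T=(T_n)$ of measurable functions of $y(1),\dots,y(n)$.

Quinn and Thomson [14] obtained an efficient estimator of $\lambda$, with rate $n^{-3/2}$. Nandi and Kundu [12], following Kundu et al. [9], proposed a Newton–Raphson algorithm with step factor $1/4$. They stated that its asymptotic variance is one fourth of that of the least squares estimator (LSE) at every parameter value. Section 2 explains why this statement fails. It does, however, suggest a question. On how large a subset of $\Xi$ can *some* estimator have the stated limit law, and does the number $1/4$ play any special role?

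The general theory gives only a partial answer. Le Cam [10] and Bahadur [2] showed that sets of super efficiency are Lebesgue null, and Barron and Hengartner [4] gave an information theoretic version. The closest result is due to Vovk [17], who proved that for asymptotically normal estimators in regular one-parameter models these sets are countable. In model (1), Hodges' construction (see [10]) gives super efficiency on a hyperplane $\lambda=\lambda_0$, which has dimension $2p$. One might expect this to be the largest possible dimension.

We prove that the largest dimension is $2p+2/3$, and that it is reached precisely when the variance ratio is at least $1/4$. The fraction arises because the frequency and the phases are estimated at different rates, while their errors stay correlated. To our knowledge, the dimension of these sets has not been studied before, even for a single sinusoid.

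Section 2 recalls the efficient estimator. The main results are stated in Section 3, and Section 4 describes an algorithm that attains the bound. Section 5 concludes the paper. All proofs are in the Appendix.

## 2. Estimation of the Fundamental Frequency

Suppose first that the frequencies $j\lambda$ in (1) are replaced by free parameters $0<\lambda_1<\dots<\lambda_p<\pi$. We use the following classical result (Walker [18], Hannan [7]; see also [13]). There are estimators $\hat\rho_j,\hat\phi_j,\hat\lambda_j$ such that $\hat\rho_j-\rho_j=O_p(n^{-1/2})$ and, jointly in $j$ with independent limits,

$$
\big(n^{1/2}(\hat\phi_j-\phi_j),\,n^{3/2}(\hat\lambda_j-\lambda_j)\big)\xrightarrow{d}\mathcal N\Big(0,\frac{2f(\lambda_j)}{\rho_j^2}H\Big),\qquad H=\begin{pmatrix}4&-6\\-6&12\end{pmatrix}. \tag{2}
$$

Phase differences are reduced to $(-\pi,\pi]$.

Returning to (1), define

$$
v(\xi)=\frac{24}{\sum_{j=1}^p j^2\rho_j^2/f(j\lambda)},\qquad c_j=\frac{v(\xi)}{24}\,\frac{j\rho_j^2}{f(j\lambda)}.
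$$

Then $\sum_jjc_j=1$ and $\sum_j2c_j^2f(j\lambda)/\rho_j^2=v/12$. Let $\hat c_j$ be $c_j$ evaluated at $(\hat\lambda_1,\hat\rho)$. In the spirit of Li et al. [11], put

$$
\hat\lambda=\sum_j\hat c_j\hat\lambda_j,\qquad \hat z_j=\hat\rho_je^{i\hat\phi_j},\qquad\hat\xi=(\hat\lambda,\hat z).
$$

Since $\hat\lambda-\lambda=\sum_j\hat c_j(\hat\lambda_j-j\lambda)$, it follows from (2) that

$$
\Big(n^{1/2}\sum_jc_j(\hat\phi_j-\phi_j),\;n^{3/2}(\hat\lambda-\lambda)\Big)\xrightarrow{d}\mathcal N\Big(0,\frac{v(\xi)}{12}H\Big). \tag{3}
$$

So $\hat\lambda$ has asymptotic variance $v(\xi)$, the efficient variance of [14]. When $p=1$ or the errors are i.i.d., this is also the variance of the LSE, and the variance stated in [12] is $v(\xi)/4$.

**Remark 1.** Let $g$ be the approximate least squares criterion. Theorem 3.1 of [12] asserts that $\tilde\lambda_0-\frac14g'(\tilde\lambda_0)/g''(\tilde\lambda_0)$ has one fourth of the LSE variance whenever $\tilde\lambda_0-\lambda=O_p(n^{-1-\delta})$ with $1/6<\delta\le1/2$. The maximizer of $g$ satisfies this hypothesis, is left unchanged by the step, and has the LSE variance. So the assertion cannot hold.

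In its proof, the $O_p(n^{-\delta})$ errors of the estimated amplitudes are dropped from $g'$, although their contribution has the same order as the terms retained. This amounts to treating the phases as known. The squared correlation in $H$ is $3/4$, so knowing the phases does divide the variance by four, as observed by Rife and Boorstyn [15].

## 3. Sets of Super Efficiency

For an estimator $T$, let $\mathcal L_n(\xi)$ be the law of $n^{3/2}(T_n-\lambda)/\sqrt{v(\xi)}$ under $\xi$. For $0\le\kappa<1$, define

$$
S_\kappa(T)=\{\xi\in\Xi:\ \mathcal L_n(\xi)\to\mathcal N(0,\tau^2)\text{ weakly for some }\tau^2\in[0,\kappa]\}.
$$

We write $\dim_H$ and $\dim_P$ for Hausdorff and packing dimension. Recall that $\dim_H\le\dim_P$ [6].

**Theorem 3.1.** *Let*

$$
D(\kappa)=\begin{cases}2p,&0\le\kappa<1/4,\\ 2p+\frac23,&1/4\le\kappa<1.\end{cases}
$$

*(a) Every estimator satisfies $\dim_PS_\kappa(T)\le D(\kappa)$.*

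*(b) For each $\kappa\in[0,1)$ there are an estimator $T$ and a closed subset $K$ of $\Xi$, with $\dim_HK=D(\kappa)$, such that*

$$
n^{3/2}(T_n-\lambda)\xrightarrow{d}\begin{cases}\mathcal N(0,\kappa v(\xi)),&\xi\in K,\\ \mathcal N(0,v(\xi)),&\xi\notin K.\end{cases}
$$

Proof: Given in the Appendix. ∎

The idea of (a) is easiest to see for one sinusoid of fixed amplitude. A sample of size $r^{-2}$ resolves boxes of size $r^3\times r$ in the $(\lambda,\phi)$ plane. Suppose two points of such a box differ in frequency and in phase with opposite signs. For a suitable sample size their signals are in phase at the middle of the record, and then an estimator cannot be super efficient at both. So the set of super efficiency looks like a monotone set in every small box. A monotone set meets only $O(\varepsilon^{-3})$ of the $\varepsilon^{-4}$ sub-boxes of size $(\varepsilon r)^3\times\varepsilon r$, and this leads to dimension $5/3$. The device of tuning the sample size to a pair of points is taken from Vovk [17].

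The pair argument uses the normal shape of the limit. The next theorem shows that at $\kappa=1/4$ the conclusion does not depend on it. Let $M_\kappa(T)$ be the set of $\xi$ such that $\{\mathcal L_n(\xi)\}$ is tight and all its limit points have second moment at most $\kappa$. It contains $S_\kappa(T)$, and also every $\xi$ with

$$\limsup_n n^3E_\xi(T_n-\lambda)^2\le\kappa v(\xi).$$

**Theorem 3.2.** *For every estimator and $0\le\kappa\le3/4$,*

$$
\dim_PM_\kappa(T)\le2p+\tfrac23\Big(\kappa+\sqrt{3\kappa(1-\kappa)}\Big).
$$

*The bound is attained at $\kappa=0$, where it equals $2p$, and at $\kappa=1/4$, where it equals $2p+2/3$.*

Proof: Given in the Appendix. ∎

The proof uses the link between estimation error, information and dimension that appears, for a single rate, in [4] and in Wu and Verdú [20].

The last result describes which frequencies can be involved.

**Theorem 3.3.** *(a) For every estimator, the set $\{z:(\lambda,z)\in\bigcup_{\kappa<1}S_\kappa(T)\}$ is Lebesgue null for all but countably many $\lambda$.*

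*(b) Let $p=1$. If $\kappa<1/4$, the projection of $S_\kappa(T)$ on the $\lambda$ axis has packing dimension at most $2/3$, and $2/3$ cannot be lowered. For $\kappa=1/4$ the projection can be all of $(0,\pi)$.*

Proof: Given in the Appendix. ∎

## 4. A Super Efficient Algorithm

By Remark 1, we need a set $K$ on which the relevant phase can be recovered from the other parameters with error $o_p(n^{-1/2})$. Since $\hat\lambda$ has error $O_p(n^{-3/2})$, the phase may be a very rough function of $\lambda$. The following lemma supplies such a function.

**Lemma 1.** *There is a continuous $W:[0,\pi]\to[0,1]$ such that*

*(i) $|W(\lambda)-W(\lambda')|=o(|\lambda-\lambda'|^{1/3})$ uniformly as $|\lambda-\lambda'|\to0$;*

*(ii) for every $\delta>0$ and every square $R$ of side $r\le1$ with sides parallel to the axes, the set $\{\lambda:(\lambda,W(\lambda))\in R\}$ has measure at most $C_\delta r^{5/3-\delta}$.*

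By (3), only the combination $\sum_jc_j(\hat\phi_j-\phi_j)$ has to be recovered. Introduce the relative phases $\psi_j=\operatorname{Arg}(z_j\bar z_1^{\,j})$, and put

$$
\eta=(\lambda,\rho_1,\dots,\rho_p,\psi_2,\dots,\psi_p),\qquad V(\eta)=(0,\dots,0,c_2,\dots,c_p)\in\mathbb R^{2p}.
$$

Since $\sum_jjc_j=1$,

$$
\sum_jc_j\,d\phi_j=d\phi_1+V\cdot d\eta. \tag{4}
$$

For $p\ge2$ the field $V$ is not a gradient, because the $c_j$ depend on the amplitudes. We get round this with a theorem of Alberti [1], which Balogh [3] used in a similar way. It states that a Borel vector field on a bounded open subset of $\mathbb R^N$ agrees with the gradient of a $C^1$ function outside a set of arbitrarily small measure.

Apply it on $\Omega=(0,\pi/p)\times(1,2)^p\times(0,1)^{p-1}$. We obtain $G\in C^1(\Omega)$ and a compact $Q\subset\Omega$ of positive measure with $\nabla G=V$ on $Q$. Set $G=0$ outside $\Omega$. For $p=1$, simply take $G=0$ and $Q=\Omega=(0,\pi)\times(0,\infty)$. Define

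$$
\Delta(\xi)=\operatorname{Arg}\big(z_1e^{i(G(\eta)-W(\lambda))}\big),\qquad K=\{\xi\in\Xi:\ \eta\in Q,\ \Delta(\xi)=0\}. \tag{5}
$$

**Algorithm** (for $1/4\le\kappa<1$):

1. Compute $\hat\xi=(\hat\lambda,\hat z)$ as in Section 2.
2. If $\hat\xi\in\Xi$ and its Euclidean distance from $K$ is at most $n^{-1/4}$, put
$$T_n=\hat\lambda+\frac\beta n\,\Delta(\hat\xi),\qquad\beta=\frac32-\sqrt{3\kappa-\frac34}.$$
3. Otherwise put $T_n=\hat\lambda$.

For $p=1$ and $\kappa=1/4$, this estimator has exactly the limit law stated in [12] whenever the phase equals $W(\lambda)$, whatever the frequency and the amplitude. At all other points it has the limit law of the LSE.

## 5. Concluding Remarks

We have found the largest dimension of a set on which the fundamental frequency can be estimated with a prescribed reduction in asymptotic variance. A reduction by a factor of at most four is possible in codimension $1/3$ and no less. Any larger reduction forces codimension one. The algorithm serves to show that these bounds are sharp. Like Hodges' estimator, it gains only on a null set, and we do not propose it for data analysis.

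The upper bounds are proved here only for Gaussian errors. We also do not know the exact maximal dimension of $M_\kappa(T)$ for $\kappa\in(0,1)$ other than $1/4$. The corresponding question for chirp signals, where three rates interact, is open as well.

## Appendix

### A.1 The construction

**Proof of Lemma 1.** We use a variant of Kiesswetter's function [8]. Let $\ell_k=1$ if $k$ is a perfect square and $\ell_k=9$ otherwise. Start with $W_0(\lambda)=\lambda/\pi$ and $L_0=\pi$.

Suppose $[0,\pi]$ is divided into intervals of length $L_{k-1}$, on each of which $W_{k-1}$ is linear with increment $\pm3^{1-k}$. To obtain $W_k$, replace each linear piece by a zigzag that crosses the same range $\ell_k$ times at constant speed. The end values are unchanged because $\ell_k$ is odd. Cut each crossing into three equal parts. These are the intervals of level $k$, and their length is

$$
L_k=L_{k-1}/(3\ell_k)=\pi\,27^{-k}\,9^{\lfloor\sqrt k\rfloor}.
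$$

Since $|W_k-W_{k-1}|\le3^{1-k}$, the $W_k$ converge uniformly to a continuous function $W$. On an interval of level $k$, the later steps change neither the range nor the distribution of the values. So on that interval the values of $W$ are uniformly distributed over a range of length $3^{-k}$.

Let $L_{k+1}<r\le L_k$, so that $L_k\le27r$. An interval of length $r$ is covered by two adjacent intervals of level $k$. The oscillation of $W$ on it is therefore at most
$$2\cdot3^{-k}=O(r^{1/3}9^{-\sqrt k/3}),$$
which proves (i). The measure in (ii) is at most
$$2L_k3^kr=O(r^{5/3}9^{\sqrt k/3}).$$
Since $k=O(1+\log(1/r))$, (ii) follows. ∎

**Proof of Theorem 3.1(b).** For $\kappa<1/4$, take $K=\{\xi\in\Xi:\lambda=\lambda_0\}$. Put $T_n=\lambda_0+\sqrt\kappa(\hat\lambda-\lambda_0)$ if $|\hat\lambda-\lambda_0|\le1/n$, and $T_n=\hat\lambda$ otherwise. This is Hodges' estimator, and the assertion follows from (3).

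For $\kappa\ge1/4$, take $K$ from (5) and $T$ from the algorithm. The set $K$ is closed in $\Xi$, and $\hat\xi-\xi=O_p(n^{-1/2})$. If $\xi\notin K$, then $T_n=\hat\lambda$ with probability tending to one.

If $\xi\in K$, step 2 is used with probability tending to one. Lemma 1(i) gives $W(\hat\lambda)-W(\lambda)=o_p(n^{-1/2})$. Since $\nabla G(\eta)=V(\eta)$, (4) gives

$$
\Delta(\hat\xi)=\sum_jc_j(\hat\phi_j-\phi_j)+o_p(n^{-1/2}).
$$

By (3), $n^{3/2}(T_n-\lambda)$ is asymptotically centred normal with variance

$$
\frac v{12}(12-12\beta+4\beta^2)=v\Big[\frac14+\frac13\Big(\beta-\frac32\Big)^2\Big]=\kappa v.
$$

It remains to find the dimension. Transport Lebesgue measure on $Q$ to $K'=\{(\eta,W(\lambda)):\eta\in Q\}$. By Lemma 1(ii), a cube of side $r\le1$ has mass at most $C_\delta r^{2p-1}r^{5/3-\delta}$. The mass distribution principle [6] gives $\dim_HK'\ge2p+2/3$.

Consider the map $(\eta,\omega)\mapsto\xi$ on $\Omega\times\mathbb R$ defined by $\phi_1=\omega-G(\eta)$ and $\phi_j=\psi_j+j\phi_1$ for $j\ge2$. It is a local $C^1$ diffeomorphism and takes $K'$ onto $K$. Hence $\dim_HK\ge2p+2/3$. Equality follows from part (a), which is proved below. ∎

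### A.2 Reduction to finite configurations

Fix an estimator $T$, a compact set $C\subset\Xi$, and a weakly compact family $\mathcal P$ of laws on $\mathbb R$. For integers $k,N\ge1$, let $E(k,N)$ be the set of $\xi\in C$ such that the Lévy distance from $\mathcal L_n(\xi)$ to $\mathcal P$ is at most $1/k$ for all $n\ge N$. This set is closed, because the law of the data is continuous in $\xi$ in total variation. Put

$$E=\bigcap_k\bigcup_NE(k,N).$$

We use two families:

- $\mathcal P_1=\{\mathcal N(0,\tau^2):0\le\tau^2\le\kappa\}$, for which $E\supset S_\kappa(T)\cap C$;
- $\mathcal P_2$, the laws with second moment at most $\kappa$, for which $E\supset M_\kappa(T)\cap C$.

Packing dimension is countably stable, so it suffices to bound $\dim_PE$.

For $\theta=(h,w)\in\mathbb R\times\mathbb C^p$, put

$$\delta_r\theta=(r^3h,rw),\qquad|\theta|_*=\max(|h|^{1/3},|w|).$$

Then $|\theta-\theta'|_*$ is a metric, and $|\delta_r\theta|_*=r|\theta|_*$.

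Call a finite set $F\subset\mathbb R\times\mathbb C^p$ a *limit configuration at* $\xi_0\in C$ if the following holds along some sequence $k\to\infty$. There are $N_k\ge1$, $\xi_k\to\xi_0$, and $r_k>0$ with $r_k^2N_k\to0$, such that every $\theta\in F$ is a limit of points $\theta_k$ with

$$
\xi_k+\delta_{r_k}\theta_k\in E(k,N_k).
$$

In this subsection we write $\xi_k=(\lambda_k,z_k)$. At $\xi_0$, define

$$
\langle w,w'\rangle=\sum_j\frac{\operatorname{Re}(w_j\bar w_j')}{2f(j\lambda_0)},\qquad u=(ijz_{0j})_{j\le p},\qquad m_\theta(\tau)=w+h\tau u.
$$

The associated norm satisfies $\|u\|^2=12/v(\xi_0)$. Give $\theta$ the coordinates

$$x_1=\langle w,u\rangle/\|u\|,\qquad x_2=\|u\|h,\qquad x_3=w-x_1u/\|u\|\in u^\perp,$$

and identify $u^\perp$ isometrically with $\mathbb R^{2p-1}$. For $s>0$, put

$$
\alpha(s,\theta)=(\alpha_1,\alpha_2,\alpha_3)=\Big(s^{1/2}\big(x_1+\tfrac s2x_2\big),\ \frac{s^{3/2}x_2}{\sqrt{12}},\ s^{1/2}x_3\Big)\in\mathbb R^{2p+1}.
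$$

This is linear in $\theta$. Direct calculation gives

$$
\int_0^s\langle m_\theta(\tau),m_{\theta'}(\tau)\rangle\,d\tau=\alpha(s,\theta)^T\alpha(s,\theta'),\qquad\alpha_2(s,\theta)=\frac{s^{3/2}h}{\sqrt{v(\xi_0)}}. \tag{6}
$$

**Lemma 2.** *Let $F$ be a limit configuration and $s>0$. In the experiment $Z\sim\mathcal N(\alpha(s,\theta),I)$, $\theta\in F$, there is a randomized statistic $U$ such that the law of $U-\alpha_2(s,\theta)$ under $\theta$ belongs to $\mathcal P$ for every $\theta\in F$.*

**Proof.** Let $n_k=\lfloor sr_k^{-2}\rfloor$, and let $\Gamma_k$ be the covariance matrix of $e(1),\dots,e(n_k)$. Its eigenvalues are at least $\min f>0$. Let $d_k$ be the mean vector of the data at $\xi_k+\delta_{r_k}\theta_k$ minus that at $\xi_k$. For $t\le n_k$ we have $r_k^3t=O(r_k)$. So, uniformly in $t$,

$$
d_k(t)=r_k\operatorname{Re}\sum_jm_{\theta,j}(r_k^2t)e^{ij\lambda_kt}+o(r_k).
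$$

In particular $|d_k|=O(1)$. Define

$$
\tilde d_k(t)=r_k\operatorname{Re}\sum_j\frac{m_{\theta,j}(r_k^2t)}{f(j\lambda_k)}e^{ij\lambda_kt}.
$$

The autocovariances are absolutely summable, with Fourier series $f$. Also, $m_\theta(r_k^2t)$ changes by $O(r_k)$ over lags of at most $1/r_k$. Truncating at this lag gives $(\Gamma_k\tilde d_k)(t)=d_k(t)+o(r_k)$, uniformly for $1/r_k<t\le n_k-1/r_k$. For the remaining $O(1/r_k)$ values of $t$, both $(\Gamma_k\tilde d_k)(t)$ and $d_k(t)$ are $O(r_k)$. Hence $|\Gamma_k\tilde d_k-d_k|\to0$.

If $d_k'$ corresponds to $\theta'\in F$, we obtain

$$
(d_k')^T\Gamma_k^{-1}d_k=(d_k')^T\tilde d_k+o(1)\longrightarrow\int_0^s\langle m_\theta,m_{\theta'}\rangle\,d\tau.
$$

Indeed, the non-oscillating terms form a Riemann sum. The other terms have nonzero frequencies $(j\pm j')\lambda_k$, which stay away from $2\pi\mathbb Z$ because $0<\lambda_0<\pi/p$. By summation by parts they contribute $O(r_k^2)$.

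In a Gaussian shift experiment, the joint laws of the likelihood ratios depend continuously on these inner products. By (6), the experiments indexed by $F$ therefore converge to the experiment in the lemma.

Let $U_k=n_k^{3/2}(T_{n_k}-\lambda_k)/\sqrt{v(\xi_0)}$. We have $n_k\ge N_k$ eventually, and $\mathcal P$ is compact. So along a subsequence, for each $\theta\in F$, the law of $U_k-\alpha_2(s,\theta)$ under $\xi_k+\delta_{r_k}\theta_k$ converges to a member of $\mathcal P$.

Now apply the asymptotic representation theorem [16, Theorem 9.3]. It states that if experiments converge to a dominated experiment, and statistics converge in law under every parameter, then a randomized statistic in the limit experiment has these limit laws. ∎

Call a limit configuration an *$\varepsilon$-configuration* if $|\theta|_*\le1$ for all its points and $|\theta-\theta'|_*\ge\varepsilon$ for distinct points.

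**Lemma 3.** *Suppose that, for all $\varepsilon\in(0,1)$, every $\varepsilon$-configuration at every $\xi_0\in C$ has at most $C_0\varepsilon^{-\gamma}$ points. Then $\dim_PE\le(\gamma+4p)/3$, and the projection of $E$ on the $\lambda$ axis has packing dimension at most $\gamma/3$.*

**Proof.** Balls and distances refer to $|\cdot|_*$. Fix $\gamma'>\gamma$, choose $\varepsilon$ with $C_0\varepsilon^{-\gamma}\le\varepsilon^{-\gamma'}$, and put $J=\lfloor\varepsilon^{-\gamma'}\rfloor$.

We claim that some $k$ has the following property. For every $N$ and all $r\le r_0(N)$, no ball of radius $r$ centred in $E(k,N)$ contains $J+1$ points of $E(k,N)$ at mutual distances at least $\varepsilon r$.

Otherwise, for every $k$ there are an $N_k$ and such a ball, with centre $\xi_k\in C$ and radius $r_k\le1/(kN_k)$. Subtract $\xi_k$ from its $J+1$ points, apply $\delta_{1/r_k}$, and pass to a convergent subsequence. This gives an $\varepsilon$-configuration with $J+1$ points, a contradiction.

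Fix this $k$ and any $N$. Taking maximal separated subsets, the part of $E(k,N)$ in any of these balls is covered by $J$ balls of radius $\varepsilon r$ centred in $E(k,N)$. By iteration, $E(k,N)$ is covered by $O(r^{-\gamma'})$ balls of radius $r$ as $r\to0$.

Each ball of radius $r$ is covered by $O(r^{-4p})$ Euclidean cubes of side $r^3$, and projects to a $\lambda$-interval of length $2r^3$. So the upper box dimensions of $E(k,N)$ and of its projection are at most $(\gamma'+4p)/3$ and $\gamma'/3$. Upper box dimension bounds packing dimension [6], and $E\subset\bigcup_NE(k,N)$. Let $\gamma'\downarrow\gamma$. ∎

### A.3 The upper bounds

Constants below may depend on $C,f,p,\kappa$, but not on $\xi_0$, $F$ or $\varepsilon$.

**Proof of Theorem 3.1(a).** Take $\mathcal P=\mathcal P_1$. Since $S_\kappa(T)$ increases with $\kappa$, we may assume $\kappa>0$.

*Step 1: pairs.* Let $\theta,\theta'$ belong to a limit configuration. Write $\alpha=\alpha(s,\theta-\theta')$, and let $x_1,x_2,x_3$ be the coordinates of $\theta-\theta'$.

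If $\alpha_2\ne0$, test $\theta$ against $\theta'$ by comparing the statistic $U$ of Lemma 2 with the midpoint of $\alpha_2(s,\theta)$ and $\alpha_2(s,\theta')$. Each error probability is at most $\Phi(-|\alpha_2|/(2\sqrt\kappa))$, where $\Phi$ is the standard normal distribution function. By the Neyman–Pearson lemma, their sum is at least $2\Phi(-|\alpha|/2)$. Hence $\alpha_2^2\le\kappa|\alpha|^2$, and this is trivially true if $\alpha_2=0$. Equivalently,

$$
\big(x_1+\tfrac s2x_2\big)^2+|x_3|^2\ge b^2s^2x_2^2\quad\text{for all }s>0,\qquad b=\sqrt{\frac{1-\kappa}{12\kappa}}. \tag{7}
$$

If $x_1x_2<0$, we may choose $s=-2x_1/x_2$. This gives

$$
x_1x_2<0\quad\Longrightarrow\quad|x_3|\ge2b|x_1|. \tag{8}
$$

*Step 2: the case $\kappa<1/4$.* Here $b>1/2$. Letting $s\to\infty$ in (7) forces $x_2=0$. So all points of an $\varepsilon$-configuration have the same $h$, and there are $O(\varepsilon^{-2p})$ of them. Lemma 3 with $\gamma=2p$ gives $\dim_PE\le2p$.

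*Step 3: the case $1/4\le\kappa<1$.* Let $F$ be an $\varepsilon$-configuration. By compactness of $C$, there are constants $R,c>0$ such that the coordinates of its points are bounded by $R$, and the difference of any two distinct points satisfies
$$\max(|x_1|,|x_2|^{1/3},|x_3|)>c\varepsilon.$$

Partition the range of $x_3$ into $O(\varepsilon^{-(2p-1)})$ cells of diameter at most $c\varepsilon$. Partition the range of $x_2$ into $O(\varepsilon^{-3})$ intervals of length at most $(c\varepsilon)^3$.

Fix a cell, and group the points of $F$ lying in it by their $x_2$-interval. Let $F_1,\dots,F_q$ be the nonempty groups in increasing order of $x_2$, so that $q=O(\varepsilon^{-3})$. Let $l_i$ and $l_i'$ be the least and greatest values of $x_1$ in $F_i$.

Within a group the values of $x_1$ differ by more than $c\varepsilon$, so $|F_i|\le1+(l_i'-l_i)/(c\varepsilon)$. By (8), $l_i'-l_{i+1}\le c\varepsilon/(2b)$. Therefore

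$$
\sum_{i\le q}(l_i'-l_i)=l_q'-l_1+\sum_{i<q}(l_i'-l_{i+1})\le2R+\frac{qc\varepsilon}{2b}.
$$

The cell thus contains at most $q+2R/(c\varepsilon)+q/(2b)=O(\varepsilon^{-3})$ points. Summing over the cells gives $|F|=O(\varepsilon^{-(2p+2)})$. Lemma 3 with $\gamma=2p+2$ yields $\dim_PE\le2p+2/3$. ∎

**Proof of Theorem 3.2.** Take $\mathcal P=\mathcal P_2$, and let $\theta$ be uniformly distributed on an $\varepsilon$-configuration $F$. Consider the observation

$$dY(\tau)=m_\theta(\tau)\,d\tau+d\mathbb B(\tau),$$

where $\mathbb B$ is an independent standard Brownian motion in $(\mathbb C^p,\langle\cdot,\cdot\rangle)$. By (6), the path $Y_{[0,s]}$ has a sufficient statistic $Z_s\sim\mathcal N(\alpha(s,\theta),I)$. Let $\mathcal I(s)$ be the mutual information between $\theta$ and $Y_{[0,s]}$. Duncan's theorem [5] states that

$$
\mathcal I(s)=\frac12\int_0^s\mathbb E\big\|m_\theta(\tau)-\mathbb E[m_\theta(\tau)\mid Y_{[0,\tau]}]\big\|^2d\tau. \tag{9}
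$$

*Upper bound on the information.* Fix $s$ and let $\Sigma=\mathbb E\operatorname{Cov}(\alpha(s,\theta)\mid Z_s)$. The conditional mean minimizes squared error. Comparing it with $Z_s$ gives $0\le\Sigma\le I$, and comparing it with the statistic of Lemma 2 gives $\Sigma_{22}\le\kappa$.

Take the unit vectors $\nu=(1/2,\sqrt3/2,0)$ and $\nu'=(0,1,0)$. Write $\nu^T\Sigma\nu=\sin^2\chi$ and $\Sigma_{22}=\sin^2\chi'$, with $\chi,\chi'\in[0,\pi/2]$. The Cauchy–Schwarz inequality for $\Sigma$ and for $I-\Sigma$ gives

$$
\cos\frac\pi6=\nu^T\Sigma\nu'+\nu^T(I-\Sigma)\nu'\le\sin\chi\sin\chi'+\cos\chi\cos\chi'=\cos(\chi-\chi').
$$

Hence $\chi\le\pi/6+\arcsin\sqrt\kappa$, which is at most $\pi/2$ because $\kappa\le3/4$. It follows that

$$4\nu^T\Sigma\nu\le(\sqrt{1-\kappa}+\sqrt{3\kappa})^2.$$

The vector $m_\theta(s)$ has orthonormal coordinates $(x_1+sx_2,x_3)=s^{-1/2}(2\nu^T\alpha,\alpha_3)$. So the integrand of (9) at time $s$ is at most $\gamma/s$, where

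$$
\gamma=(\sqrt{1-\kappa}+\sqrt{3\kappa})^2+2p-1=2p+2\kappa+2\sqrt{3\kappa(1-\kappa)}.
$$

On $[0,1]$ the integrand is bounded by a constant, since $|\theta|_*\le1$. Therefore

$$\mathcal I(\varepsilon^{-2})\le\gamma\log(1/\varepsilon)+O(1).$$

*Lower bound on the information.* We have $\alpha(\varepsilon^{-2},\theta)=\alpha(1,\delta_{1/\varepsilon}\theta)$. The points $\delta_{1/\varepsilon}\theta$, $\theta\in F$, are at Euclidean distance at least one from each other, and $\alpha(1,\cdot)$ has a uniformly bounded inverse. So the $|F|$ possible means of $Z_{\varepsilon^{-2}}$ are separated by a positive constant.

A sum of standard normal densities with such centres is bounded by a constant. Hence the marginal density of $Z_{\varepsilon^{-2}}$ is $O(1/|F|)$, and its differential entropy is at least $\log|F|-O(1)$. Subtracting the entropy of the noise gives

$$\mathcal I(\varepsilon^{-2})\ge\log|F|-O(1).$$

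Together the two bounds give $|F|=O(\varepsilon^{-\gamma})$, and Lemma 3 gives the stated inequality. It is attained at $\kappa=0$ and $\kappa=1/4$ by Theorem 3.1(b), since $S_\kappa(T)\subset M_\kappa(T)$. ∎

**Proof of Theorem 3.3.** (a) Suppose the assertion is false. Then for some $\kappa\in(0,1)$ and some compact $C$, with $\mathcal P=\mathcal P_1$, uncountably many $\lambda$-sections of $E$ have positive measure.

Fix $k$. For some $N_k$, the sections $E_\lambda=\{z:(\lambda,z)\in E(k,N_k)\}$ have positive measure for uncountably many $\lambda$. The corresponding pairs $(\lambda,1_{E_\lambda})$ form an uncountable subset of the separable space $\mathbb R\times L^1(\mathbb C^p)$, so one of them is a limit of others. Thus there are a $\lambda$ with $E_\lambda$ of positive measure, and nonzero $t_m\to0$, such that $1_{E_{\lambda+t_m^3}}\to1_{E_\lambda}$ in $L^1$.

The rotations $R_tz=(z_je^{-ijt/2})_j$ preserve measure and act continuously on $L^1$. So for large $m$ some $z\in E_\lambda$ has $R_{t_m}z\in E_{\lambda+t_m^3}$. For every $k$ we have therefore found two points $\xi_k=(\lambda,z)$ and $(\lambda+t^3,R_tz)$ of $E(k,N_k)$, with $0<r_k=|t|\le1/(kN_k)$.

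Along a subsequence, they produce the limit configuration $\{0,\theta\}$ with $\theta=\pm(1,-u/2)$. Here $x_1x_2<0$ and $x_3=0$, which contradicts (8).

(b) The bound $2/3$ follows from Step 2 above and Lemma 3 with $\gamma=2$. The assertion for $\kappa=1/4$ follows from (5), since for $p=1$ the set $K$ projects onto $(0,\pi)$.

For sharpness we use a map between Cantor sets, in the manner of Whitney [19]. Take $0<q<1/2$ and $0<q_1<q^3$. For digits $d_m,d_m'\in\{0,1\}$, put

$$
z=1+\sum_{m\ge1}(d_m+id_m')q^m,\qquad\Lambda(z)=1+\sum_{m\ge1}(d_m+2d_m')q_1^m\in(0,\pi).
$$

If the digits of $z$ and $z'$ first differ at place $m$, then

$$|z-z'|\ge\frac{1-2q}{1-q}\,q^m,\qquad|\Lambda(z)-\Lambda(z')|\le\frac{3q_1^m}{1-q_1}.$$

So $|\Lambda(z)-\Lambda(z')|=o(|z-z'|^3)$.

Let $T_n=\Lambda(\check z)$, where $\check z$ is a measurably chosen point of this Cantor set nearest to $\hat z$. At every $\xi=(\Lambda(z),z)$ we have $|\check z-z|\le2|\hat z-z|=O_p(n^{-1/2})$. Hence $T_n-\lambda=o_p(n^{-3/2})$, and $\xi\in S_0(T)$. The range of $\Lambda$ is a self-similar set of dimension $\log4/\log(1/q_1)$, which tends to $2/3$ as $q_1\uparrow1/8$. ∎
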